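# Todd's Low Complexity Algorithm Without Its Centering Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd's low complexity algorithm for linear programming uses one test to choose between an affine-scaling step and a constant-cost centering step, each of scaled length 0.2. It needs $O(\sqrt n\,t)$ iterations, where $t$ measures both the precision and the quality of the starting point. We show that this bound is lost if the test is replaced by any schedule that depends only on $n$. The worst-case number of iterations per unit of $t$ is then $\Omega(n^{3/4}/\ln^3 n)$. For evenly spread schedules it is $\Omega(n/\ln^4 n)$, and one such schedule attains $O(n)$. The lower bound $\Omega(n/\ln^4 n)$ also holds if the test is kept but the centering direction is tilted towards the affine-scaling direction by an angle between a constant multiple of $\ln^3 n/\sqrt n$ and $\pi/4$. An angle of at most $0.05/\sqrt n$ is harmless.

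## 1. Introduction

Interior-point methods decide when to center in one of three ways:

i) they never do so, as in the affine-scaling methods of Dikin [4] and of Monteiro, Adler and Resende [7];

ii) they start near the central path and follow a timetable, as in the methods of Renegar [10] and of Mizuno, Todd and Ye [6]; or

iii) they inspect the current iterate, as in the methods of Barnes, Chopra and Jensen [1], Ye [13] and Todd [11].

Todd's algorithm is a particularly spare member of the third class. If the constant-cost centering direction has norm at least 0.3, it steps in that direction, and otherwise it takes an affine-scaling step. It reaches a gap of $2^{-t}$ in $O(\sqrt n\,t)$ iterations from any point whose potential is $O(\sqrt n\,t)$.

We ask whether this one test is needed. It is natural to expect that it is not. A centering step never raises the objective, so an unnecessary one seems merely to waste an iteration. Taking, say, a hundred of them before each affine-scaling step should then cost only a constant factor.

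This is false. We construct a problem with a three-dimensional feasible region, and a starting point with $t=O(\ln n)$, on which the method needs $\Omega(n/\ln^3 n)$ iterations. It does so even if it takes a small constant times $\sqrt n/\ln^3 n$ centering steps for each affine-scaling step. Centering more often than this is itself too slow, so every evenly spread schedule loses a factor of almost $\sqrt n$. An arbitrary schedule that depends only on $n$ loses a factor of almost $n^{1/4}$.

The example also shows how nearly constant the cost must be in a centering step. Mizuno and Nagasawa [5] modified Todd's algorithm to make it strictly monotonic. We find that, up to logarithmic factors, a fixed tilt of $1/\sqrt n$ towards the affine-scaling direction is all that the $O(\sqrt n\,t)$ bound can tolerate. All our results concern steps of length 0.2, without line searches.

The lower bounds of Todd and Ye [12], Deza, Nematollahi and Terlaky [3], and Zong, Lee and Yue [14] are compatible with $O(\sqrt n\,t)$ iterations. The closest earlier result is that of Powell [9], who showed that Karmarkar's algorithm can creep along the boundary of a polygon for a number of iterations proportional to $n$. We borrow the polygon from him. Our difficulty is that almost all the steps are centering steps, and that the start must be good enough for Todd's algorithm to finish in $O(\sqrt n\ln n)$ iterations.

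We meet this difficulty with one extra variable. Its lower bound is repeated many times, like the objective cut of Renegar [10], and this makes centering steps act on the polygon as affine-scaling steps. Its upper bound keeps the initial potential small. The quantity that we track is one of the Legendre coordinates of Bayer and Lagarias [2].

Section 2 defines the algorithms, section 3 gives the example, and section 4 analyzes it. Section 5 derives the bounds for schedules and tilted steps.

## 2. The algorithms

The problem is

$$(P)\qquad \min\ c^Tx,\quad Ax=b,\quad x\ge 0,$$

with $x\in\mathbb R^n$, real data and optimal value $v(P)$. We assume that there is a strictly positive feasible point, that the optimal set is nonempty and bounded, and that the objective is not constant on the feasible region.

Given a feasible $x>0$, put $X:=\operatorname{diag}(x)$ and let $e$ be the vector of ones. Let $c_P$ and $e_P$ be the projections of $Xc$ and $e$ onto the null space of $AX$. The constant-cost centering direction and its norm are

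$$d_\alpha:=e_P-\alpha c_P,\qquad \alpha:=c_P^Te/c_P^Tc_P,\qquad \lambda:=\|d_\alpha\|.$$

A *step with angle* $\omega\in[0,\pi/2]$ moves to $x^+:=X(e+w)$, where

$$w:=0.2\Big(\cos\omega\,\frac{d_\alpha}{\lambda}-\sin\omega\,\frac{c_P}{\|c_P\|}\Big)=\eta e_P-\theta c_P,\qquad \eta:=\frac{0.2\cos\omega}{\lambda}. \tag{1}$$

If $\lambda=0$, we omit the first term and set $\eta:=0$. No such step increases the objective. The angle $0$ gives a centering step and $\pi/2$ an affine-scaling step. Todd's rule is to take $\omega=0$ if $\lambda\ge0.3$ and $\omega=\pi/2$ otherwise.

We call $\omega$ *admissible* if $\omega=\pi/2$ or $\cos\omega\ge1/\ln n$. For a run with angles $\omega_0,\omega_1,\dots$ we write

$$S_j:=\sum_{i<j}\sin\omega_i .$$

A *schedule* is a sequence of angles in $\{0,\pi/2\}$ that may depend on $n$ and on nothing else. In that case $S_j$ counts affine-scaling steps. A schedule is *evenly spread* if, for some $\kappa$, $|S_j-\kappa j|\le1$ for all $j$. Repeating a fixed number of centering steps followed by one affine-scaling step gives an example.

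As in [11], the quality of a point is measured by $\psi(x):=\min_s\phi(x,s)$. Here $s$ ranges over the positive dual slack vectors, and

$$\phi(x,s):=(n+\sqrt n)\ln x^Ts-\sum_j\ln (x_js_j)-n\ln n .$$

The arithmetic-geometric mean inequality gives

$$\psi(x)\ge\sqrt n\,\ln\big(c^Tx-v(P)\big). \tag{2}$$

We say that a rule *has bound* $B=B(n)$ if the following holds for every problem with $n$ variables and every $t\ge1$: from any $x^0$ with $\psi(x^0)\le\sqrt n\,t$, it reaches a gap of at most $2^{-t}$ within $Bt$ steps. Todd's rule has bound $O(\sqrt n)$.

## 3. The example

In this section and the next, $n$ is sufficiently large and $1\le\tau\le\sqrt n$. All implied constants are absolute. Put

$$k:=\lfloor\sqrt n/2\rfloor,\qquad \ell:=\ln k,\qquad M:=\lfloor k^2/\ell^3\rfloor,\qquad q:=n-k^2-4M-2,$$

so that $q=\Theta(k^2)$. Define an even convex function $f$ by

$$f(0)=f'(0)=0,\qquad f''(y)=1/\Lambda(y),\qquad \Lambda(y):=k+|y|.$$

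On $[-2M,2M]$ we have $|f'|\le\ln(1+2M/k)\le\ell$.

The problem is to minimize $z-y$ over $(u,y,z)\in\mathbb R^3$ subject to

$$\begin{aligned}
x_j:=u-f(j)-f'(j)(y-j)&\ge0 &&(j=-2M,\dots,2M;\ \text{the sides}),\\
U-u&\ge0 &&(q\text{ copies; the ceiling}),\\
z&\ge0 &&(k^2\text{ copies}),\\
M-z&\ge0 &&(\text{the cap}).
\end{aligned}$$

The $n$ slacks range over a three-dimensional affine space, so this is an instance of $(P)$. Its feasible region is a polygon times an interval. We start from

$$u^0:=1/k,\qquad y^0:=0,\qquad z^0:=M\Big(1-\frac{1+\tau/20}{k}\Big)\ge\frac{3M}{4}.$$

By Taylor's theorem the initial slacks of the sides satisfy

$$\frac{j^2}{2(k+|j|)}\le x_j^0-\frac1k\le \frac{j^2}{2k}.$$

To specify $U$, let $\hat s_j:=1/k$ for $|j|\le k$ and $\hat s_j:=1/x_j^0$ for the other sides. Their sum $W$ satisfies $2\le W=O(\ell)$. We set

$$U:=u^0+q/W=\Omega(k^2/\ell). \tag{3}$$

Since $f(M)\le M\ell<U$, the point $(f(M),M,0)$ is feasible. Hence $v(P)\le-M$.

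**Lemma 1.** $\psi(x^0)=O\big(\sqrt n\,(\tau+\ln n)\big)$.

**Proof.** Extend $\hat s$ by the value $W/q$ on each copy of the ceiling, $1/z^0$ on each copy of $z\ge0$, and $k^2/z^0$ on the cap. Then $\hat s^Tx$ does not depend on $(u,y,z)$; the coefficient of $y$ vanishes by symmetry.

Obtain $s$ from $k^3\hat s$ by adding $1/f'(1)\le k+1$ on side 1, subtracting the same amount on side 0, and subtracting 1 on the cap. Each of these three entries changes by a factor of at most two. Now $s^Tx-(z-y)$ is constant, so $s$ is a positive dual slack vector.

With $\pi_j:=x_j^0s_j/k^3$, the inequality $\ln\gamma\le\gamma-1$ gives

$$\phi(x^0,s)\le\sqrt n\,\ln \big((x^0)^Ts\big)+\sum_j(\pi_j-1-\ln\pi_j).$$

On the $2k+1$ middle sides $1/(2k^2)\le\pi_j\le2$, on the cap $\pi_j=\Theta(k\tau)$, and elsewhere $\pi_j=1$. So the sum is $O(k\ell+k\tau)$, and the first term is $O(\sqrt n\ln n)$. ∎

## 4. Analysis

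We will show that the iterates stay close to the sides of the polygon, where a step changes $y$ by only $O(1)$. Write $\Lambda$ for $\Lambda(y)$, and put

$$a:=\sum_{\text{sides}}\frac1{x_j},\qquad D_1:=\frac a\Lambda,\qquad D_2:=\frac{az\ell}{k^{5/2}}.$$

An interior point is *trapped* if

$$|y|\le M,\qquad z\le M(1-1/k),\qquad D_1\ge\tfrac12,\qquad D_2\ge\tfrac12 .$$

Initially $a\ge k$, so $x^0$ is trapped and has $D_1,D_2\ge1$.

We identify a displacement $(\dot u,\dot y,\dot z)$ with the vector of relative changes $w_j=\dot x_j/x_j$ in the slacks. The null space of $AX$ is then the orthogonal sum of a plane, belonging to $(u,y)$, and a line, belonging to $z$. Split $c_P=c'+c''$ and $e_P=e'+e''$ accordingly, and write

$$c'=-\rho\, b',\qquad c''=\sigma b'',\qquad e''=\nu b'',$$

with unit vectors $b',b''$ and $\rho,\sigma>0$. Then $\dot y=\rho\,b'^Tw$ and $\dot z=\sigma\,b''^Tw$. In particular, $\rho$ is the largest value of $\dot y$ for $\|w\|\le1$.

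With $r:=z/(M-z)$, direct calculation gives

$$\sigma=\frac{z}{\sqrt{k^2+r^2}},\qquad \nu=\frac{k^2-r}{\sqrt{k^2+r^2}}. \tag{4}$$

At a trapped point $r\le k$, and so

$$\frac z{\sqrt2\,k}\le\sigma\le\frac zk,\qquad \frac k2\le\nu\le k. \tag{5}$$

For the step (1), let $\xi:=b'^Tw$. The next lemma identifies two competing effects. Centering reduces $a$ by the fraction $\eta$, while any motion along the polygon increases it by a second-order amount.

**Lemma 2.** At a trapped point,

$$\rho=O(1),\qquad \rho=\Omega(1/D_1),\qquad \|e'\|=O(\ell^2), \tag{6}$$

and every step (1) satisfies

$$\frac{a^+}{a}\ge1-\eta+\Omega\Big(\frac{\xi^2}{D_1\rho}\Big)-O\Big(\frac{\ell}{k^2}\Big). \tag{7}$$

**Proof.** Let $h:=u-f(y)$ and $\Delta_j:=|y-j|$. By Taylor's theorem,

$$x_j\ge h+\frac{\Delta_j^2}{2(\Lambda+\Delta_j)}\ \text{ for every side},\qquad x_j\le h+\frac{\Delta_j^2}{2(\Lambda-1)}\ \text{ if }\Delta_j\le1 .$$

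Taking $j$ nearest to $y$ shows that $h>-1/(8(\Lambda-1))$. Hence $x_j\ge\Delta_j^2/(4(\Lambda+\Delta_j))$ whenever $\Delta_j\ge1$, so that

$$x_j\ge\frac{\Delta_j^2}{6\Lambda}\quad(1\le\Delta_j\le\Lambda/2),\qquad x_j\ge\frac{\Delta_j}{12}\quad(\Delta_j>\Lambda/2). \tag{8}$$

If $h\Lambda\ge1$, then

$$a\le\sum_{\Delta_j\le\Lambda/2}\frac{\Lambda}{h\Lambda+\Delta_j^2/3}+O(\ell)=O\Big(\frac{\Lambda}{\sqrt{h\Lambda}}+\ell\Big).$$

Since $a\ge\Lambda/2\ge k/2$, we conclude that $h\le O(1/\Lambda)$. In particular $u\le M\ell+1$, and by (3) the ceiling has slack $\Omega(k^2/\ell)$.

Denote the sides $\lfloor y\rfloor$ and $\lfloor y\rfloor+1$ by $j_0$ and $j_1$, ordered so that $x_{j_0}\le x_{j_1}$. Then

$$1/a\le x_{j_1}=O(1/\Lambda). \tag{9}$$

Call the other sides and the copies of the ceiling *far*. For every constraint of the polygon,

$$\dot x_j=\pm\dot x_{j_0}+g_j\dot y,$$

where $g_j=f'(j_0)-f'(j)$ for a side and $g_j=-f'(j_0)$ for the ceiling. We always have $|g_j|\le2\ell$, and $|g_j|=O(\Delta_j/\Lambda)$ for a side with $1\le\Delta_j\le\Lambda/2$. Using (8) and the bound on the slack of the ceiling, we obtain

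$$\sum_{\rm far}\frac1{x_j}=O(\Lambda),\qquad \sum_{\rm far}\frac{|g_j|}{x_j}=O(\ell^2),\qquad \sum_{\rm far}\frac{g_j^2}{x_j^2}=O(1). \tag{10}$$

Since $|g_{j_1}|=\Theta(1/\Lambda)$, every displacement satisfies

$$|\dot y|\le O(\Lambda x_{j_1})\,(|w_{j_0}|+|w_{j_1}|). \tag{11}$$

On the other hand, the displacement with $\dot x_{j_0}=\dot z=0$ and $\dot y=1$ has $\|w\|=O(1/(\Lambda x_{j_1}))$, by (9) and (10). Thus

$$\rho=\Theta(\Lambda x_{j_1}), \tag{12}$$

and (9) gives the first two claims of (6).

For a unit vector $w$ with $\dot z=0$ we have $|\dot x_{j_0}|=O(1/\Lambda)$ and $|\dot y|=O(1)$. Then (10) yields $|e^Tw|=O(\ell^2)$, which is the third claim.

Now let $w$ be the step (1). The displacement $(1,0,0)$ has zero cost. Taking its inner product with $w=\eta e_P-\theta c_P$ gives

$$\sum_{\rm sides}\frac{w_j}{x_j}-\frac{q\,w_{\rm ceil}}{U-u}=\eta\Big(a-\frac q{U-u}\Big)\le\eta a .$$

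As $|w_{\rm ceil}|\le1/\sqrt q$, the second term on the left is $O(\ell/k)$ in magnitude. Therefore

$$a^+=a-\sum_{\rm sides}\frac{w_j}{x_j}+\sum_{\rm sides}\frac{w_j^2}{x_j(1+w_j)}\ge(1-\eta)a-O(\ell/k)+\frac{w_{j_0}^2+w_{j_1}^2}{1.2\,x_{j_1}} .$$

By (11) and (12), the last term is $\Omega(\Lambda\xi^2/\rho)$. Dividing by $a\ge k/2$ proves (7). ∎

Next we show that a centering step moves forward along the polygon. The reason is that the barrier is reduced most effectively by increasing $z$, and at constant cost this requires increasing $y$. Put

$$R:=\sigma/\rho,\qquad \mu:=\min\{R,1/R\}.$$

**Lemma 3.** At a trapped point with $R\le k/\ell^{5/2}$, we have $\eta=O((1+R)/k)$. If moreover $\mu\ge\ell^{5/2}/k$, then

$$\xi=\Omega(\eta k\mu),\qquad \xi=\Omega(\min\{1,R\}\cos\omega),\qquad \xi=\Omega(\mu). \tag{13}$$

**Proof.** We have $c_P/\|c_P\|=(-b'+Rb'')/\sqrt{1+R^2}$. Projecting $e_P=e'+\nu b''$ orthogonally to this vector gives

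$$d_\alpha=\frac{\nu\,(Rb'+b'')}{1+R^2}+\tilde e,\qquad \|\tilde e\|\le\|e'\|=O(\ell^2).$$

Under the first hypothesis the first term dominates, so $\lambda=\Theta(k/(1+R))$. Thus $\eta=\Theta((1+R)\cos\omega/k)$.

Under the second hypothesis it also dominates the $b'$ component, so $b'^Td_\alpha$ is positive and $\Theta(k\mu)$. Hence

$$\xi=\Theta(\eta k\mu)+\frac{0.2\sin\omega}{\sqrt{1+R^2}}=\Theta\big(\min\{1,R\}\cos\omega+\min\{1,1/R\}\sin\omega\big),$$

and (13) follows. ∎

**Lemma 4.** A step with an admissible angle from a trapped point satisfies

$$D_i^+\ge\Big(1-\frac1{2M}\Big)\min\{D_i,1\},\qquad i=1,2.$$

**Proof.** We always have $a^+\ge a/1.2$, $z^+\ge0.8z$ and $\Lambda^+\le\Lambda+O(1)$. This settles the case $D_i\ge2$. Since $\ell/k^2=o(1/M)$, it now suffices to show that $D_i<2$ implies $D_i^+/D_i\ge1-O(\ell/k^2)$.

*Case 1: $D_1<2$.* By (6), $\rho=\Theta(1)$. Also $a\le2\Lambda\le4M$, so $D_2\ge\frac12$ gives $z=\Omega(\sqrt k\,\ell^2)$. Together with $z\le M$ and (5), this shows that

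$$R=\Omega(\ell^2/\sqrt k),\qquad R=O(k/\ell^3).$$

Thus (13) applies. Multiplying its first two estimates gives

$$\xi^2=\Omega\big(\eta\cos\omega\,\min\{kR^2,k/R\}\big)=\Omega(\eta\,\ell^3\cos\omega).$$

The angle is admissible, so either $\eta=0$ or $\cos\omega=\Omega(1/\ell)$. In both cases $\eta=O(\xi^2/\ell^2)$. By (7), there is an absolute constant $\gamma>0$ such that

$$a^+/a\ge1+\gamma\xi^2-O(\ell/k^2).$$

Meanwhile

$$\Lambda^+/\Lambda\le1+\rho|\xi|/k\le1+\gamma\xi^2+O(1/k^2).$$

Dividing these estimates proves the claim for $D_1$.

*Case 2: $D_2<2$.* By (5), $D_1\sigma\le az/k^2<2\sqrt k/\ell$. With (6), this gives

$$R\le\sqrt k,\qquad \frac1{D_1\rho}=\frac{R}{D_1\sigma}\ge\frac{R\ell}{2\sqrt k}. \tag{14}$$

In particular $\eta=O((1+R)/k)$ by Lemma 3. Also $a\ge k/2$ gives $z\le4k^{3/2}\le M/2$. Hence $r\le1$, and $\nu\sigma/z\ge1-2/k^2$ by (4).

Let $\zeta:=\dot z/z$, so that $|\zeta|\le1/k$. From (1),

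$$\dot z=\eta\nu\sigma-\theta\sigma^2,\qquad \xi=\eta\,b'^Te'+\theta\rho .$$

Eliminating $\theta$ and using $\sigma/z\le1/k$, we find

$$\zeta\ge\eta-\frac{2\eta}{k^2}-\frac Rk\big(|\xi|+\eta\|e'\|\big).$$

Now multiply (7) by $1+\zeta$. The terms $\pm\eta$ cancel, and $|\eta\zeta|=O((1+R)/k^2)$. Using (14), we are left with

$$\frac{D_2^+}{D_2}\ge1-O\Big(\frac\ell{k^2}\Big)+R\left[\Omega\Big(\frac{\ell\,\xi^2}{\sqrt k}\Big)-\frac{|\xi|+\eta\|e'\|+O(1/k)}{k}\right]. \tag{15}$$

Suppose first that $R\ge1/\sqrt k$. Then $\mu\ge1/\sqrt k$, and (13) gives $\xi=\Omega(1/\sqrt k)$ and $\xi\ge\eta\|e'\|$. The bracket is at least $\xi(\Omega(\ell)-3)/k$, which is nonnegative.

Suppose instead that $R<1/\sqrt k$. Then $\eta\|e'\|=O(\ell^2/k)$. Minimizing over $\xi$ shows that the bracket is at least $-O(k^{-3/2})$, so its product with $R$ is at least $-O(1/k^2)$.

In either event (15) proves the claim for $D_2$. ∎

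It remains to keep $z$ away from the cap. This is the only purpose for which affine-scaling steps are needed.

By (6), there is an absolute constant $K\ge1$ such that $0.2\rho\le K$ at all trapped points. A step from such a point changes $y$ by at most $K$. The centering term in (1) has zero cost, so it changes $y$ and $z$ equally, by at most $K$. The other term changes $z$ by $-0.2\,\sigma R\sin\omega/\sqrt{1+R^2}$. If $z\ge M/2$, then $\sigma\ge M/(2\sqrt2\,k)$ and $R\ge1$. Consequently

$$\dot z\le K\ \text{ always},\qquad \dot z\le K-\frac{M}{20k}\sin\omega\ \text{ if }z\ge M/2. \tag{16}$$

Put $\kappa_n:=20Kk/M$ and $N:=\lfloor M/(4K)\rfloor$. Consider a run with admissible angles such that

$$S_j\ge\kappa_n j-\tau\qquad(1\le j\le N). \tag{17}$$

Suppose that $j\le N$ and that $x^0,\dots,x^{j-1}$ are trapped. Then $|y^j|\le M/4$, and Lemma 4 shows that $D_1$ and $D_2$ at $x^j$ are at least $(1-1/(2M))^j\ge\frac12$.

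If some earlier $z^i$ is below $M/2$, then (16) gives $z^j\le3M/4$. Otherwise (16) and (17) give

$$z^j\le z^0+Kj-\frac{M}{20k}S_j\le z^0+\frac{M\tau}{20k}=M(1-1/k).$$

Hence $x^j$ is trapped. By induction $|y^N|\le M/4$, so the objective value of $x^N$ is at least $-M/4$, whereas $v(P)\le-M$. We have proved the following.

**Theorem 1.** There are $\kappa_n=\Theta(\ln^3n/\sqrt n)$ and $N=\Theta(n/\ln^3n)$ with this property. For all sufficiently large $n$ and all $1\le\tau\le\sqrt n$, there are a problem $(P)$ with a bounded three-dimensional feasible region and a point $x^0$ with

$$\psi(x^0)=O\big(\sqrt n\,(\tau+\ln n)\big),$$

such that every run from $x^0$ with admissible angles satisfying (17) has $c^Tx^N-v(P)>1$.

The angles here may be chosen adaptively, with full knowledge of the problem. If the run of a rule on this example has admissible angles and satisfies (17), then any bound $B$ for that rule obeys

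$$B\,(\tau+\ln n)=\Omega(n/\ln^3n). \tag{18}$$

## 5. Schedules and tilted steps

By the *$\omega$-tilted algorithm* we mean Todd's rule with the angle $\omega$ in place of $0$ when $\lambda\ge0.3$.

**Theorem 2.** As $n\to\infty$, any bound $B$ satisfies

(a) $B=\Omega(n^{3/4}/\ln^3n)$ for every schedule;

(b) $B=\Omega(n/\ln^4n)$ for every evenly spread schedule, and for every schedule that does not depend on $n$;

(c) $B=\Omega(n/\ln^4n)$ for the $\omega$-tilted algorithm, if $\omega$ is admissible and $\sin\omega\ge\kappa_n$.

**Proof.** In (c), condition (17) holds with $\tau=1$, and (18) applies.

For schedules, first consider minimizing $x_1$ subject to $x_1=\dots=x_n\ge0$, starting from $x^0=e$. The dual slack $e/n$ shows that $\psi(x^0)\le0$. Centering steps do nothing here, and an affine-scaling step multiplies the gap by $1-0.2/\sqrt n$. For $n\ge4$, at least $3\sqrt n\,t$ of the latter are needed to reach a gap of $2^{-t}$. Taking $t=j/B$, we see that a schedule with bound $B$ has $B\ge3\sqrt n$ and

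$$S_j\ge3\sqrt n\,j/B\qquad(j\ge B). \tag{19}$$

We may assume that $B\le\sqrt n/\kappa_n$, since otherwise $B=\Omega(n/\ln^3n)$. Then (17) holds with $\tau:=\kappa_nB\in[1,\sqrt n]$: it is trivial for $j<B$, and follows from (19) for $j\ge B$. As $\tau=\Omega(\ln^3n)$, (18) gives $\kappa_nB^2=\Omega(n/\ln^3n)$. This is (a).

If the schedule is evenly spread with density $\kappa$, letting $j\to\infty$ in (19) gives $\kappa\ge3\sqrt n/B\ge\kappa_n$. So (17) holds with $\tau=1$.

If the schedule does not depend on $n$ and has a finite bound for some $n\ge4$, then (19) for that one $n$ gives $S_j\ge\kappa j-\tau$, with fixed $\kappa>0$ and $\tau\ge1$. This implies (17) for all large $n$. In both cases (b) follows from (18). ∎

We finish by showing that (b) and the angle in (c) are best possible up to logarithmic factors, and that an uncentered start is essential to defeat plain alternation. These upper bounds are easy consequences of Todd's analysis. Part (a) below is in the spirit of [5].

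**Proposition 1.**

(a) If $\sin\omega\le0.05/\sqrt n$, the $\omega$-tilted algorithm has bound $O(\sqrt n)$.

(b) The schedule that repeats $\lceil16\sqrt n\rceil$ centering steps followed by one affine-scaling step has bound $O(n)$.

(c) If $t\ge1$, $\psi(x^0)\le\sqrt n\,t$ and $\lambda\le0.4$ at $x^0$, then plain alternation, beginning with a centering step, reaches a gap of $2^{-t}$ in $O(\sqrt n\,t)$ steps.

**Proof.** Let $p(x):=-\sum_j\ln x_j$. For $\|w\|\le0.2$ we have $p(x^+)\le p(x)-e^Tw+0.025$. Moreover, $\psi-p$ is a nondecreasing function of $c^Tx$ alone. Since $e^Td_\alpha=\lambda^2$, any step (1) satisfies

$$\psi^+-\psi\le p^+-p\le-0.2\lambda\cos\omega+0.2\sqrt n\sin\omega+0.025. \tag{20}$$

Let $s$ attain $\psi(x)$, and put $\delta:=(n+\sqrt n)/x^Ts$. Lemma 1 of [11], which rests on [13], states that $\|e_P-\beta c_P\|\ge0.4$ for all $\beta\ge\delta$. If $\lambda<0.4$, it follows that

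$$(\delta-\alpha)\|c_P\|\ge\sqrt{0.16-\lambda^2}.$$

The left side is the rate of decrease of $\phi(\cdot,s)$ in the scaled direction $-c_P/\|c_P\|$. By concavity of $\ln x^Ts$ and the estimate for $p$, an affine-scaling step then has

$$\psi^+-\psi\le-0.2\sqrt{0.16-\lambda^2}+0.025. \tag{21}$$

For (a), (20) and (21) show that every step reduces $\psi$ by at least 0.02. Now apply (2).

For (b), let $E(x)$ be the excess of $p(x)$ over its minimum among feasible points of the same cost. The Newton decrement of this minimization problem is $\lambda$, so $E\le-\lambda-\ln(1-\lambda)$ when $\lambda<1$ [8, Theorem 4.1.13]. In particular, $E\le0.2\lambda$ when $\lambda\le0.2$. By (20), a centering step gives

$$0\le E^+\le E-0.2\lambda+0.025,$$

and therefore $E^+\le\max\{E-0.015,\,0.025\}$.

After a block of centering steps there are thus two possibilities. If $E\le0.025$, then $\psi$ has risen by at most 0.025, and the last display shows that $\lambda\le0.25$. By (21), the next step reduces $\psi$ by at least 0.037. If $E>0.025$, then $\psi$ has fallen by at least $0.24\sqrt n$, and the next step raises it by at most $0.2\sqrt n+0.025$. So each period reduces $\psi$ by at least 0.01, and $O(\sqrt n\,t)$ periods suffice.

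For (c), note that $\lambda$ is the minimum of $\|e-Xg\|$ over $g$ in the span of $c$ and the rows of $A$. Scale so that $x=e$. To estimate $\lambda^+$, use $g=e-d_\alpha$ after a centering step and $g=e-d_\alpha-w$ after an affine-scaling step. This gives, respectively,

$$\lambda^+\le|\lambda-0.2|+0.2\lambda,\qquad \lambda^+\le1.2\lambda+0.04 .$$

So $\lambda$ is alternately at most 0.4 and at most 0.28. By (20) and (21), each pair of steps reduces $\psi$ by at least 0.007. ∎

By (c), Todd's test can be discarded after the first time it reports $\lambda<0.3$. Theorem 2 shows that no timetable depending only on $n$ can substitute for that one report.

Three questions remain open. For unevenly spread schedules that depend on $n$, we have located the best bound only between about $n^{3/4}$ and $n$. We do not know whether plain alternation has any polynomial bound from uncentered starts. Finally, our proof uses the fixed step length, and does not decide what happens when the centering steps include a line search.
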